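\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{Algebraic function based Banach space valued Bernstein inequalities
and inverse neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functions on a compact interval are approximated at a given
power rate by one hidden layer networks activated by the algebraic sigmoid
$x/\sqrt{1+x^{2}}$. The values lie in an arbitrary Banach space, and the
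weights, thresholds and coefficients are unrestricted. We prove that every
network $N$ with $n$ neurons satisfies the sharp Bernstein type inequality
$\|N^{(r)}\|_{\sigma}\leq C(p,r)n^{r}\|N\|_{p}$, where $1<p\leq\infty$ and
$1/\sigma=r+1/p$. We also prove a matching Jackson type inequality, and obtain
that these networks have the same approximation spaces as free knot splines, in
$L_{p}$ and in the uniform norm. For real valued functions this gives a
characterization by Besov spaces, and an inverse theorem in every dimension.
\end{abstract}

\section{Introduction}

G. A. Anastassiou in \cite{An} studied Banach space valued neural network
operators generated by the algebraic sigmoids $x(1+x^{2m})^{-1/(2m)}$. His
Jackson type inequalities show that ordinary or fractional smoothness produces
a rate of approximation. They leave open how much better such networks can do
when all their parameters are free, and what a given rate says about the
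function.

Answering this requires a Bernstein type inequality. For piecewise polynomial
activations one can borrow it from spline theory, see \cite{GKNV}. For smooth
activations there are converse theorems in terms of the separation of the
parameters, as in \cite{Mh}, and sharpness results by counterexample, as in
\cite{Go}. The lack of inverse theorems in general is discussed in \cite{DHP}.
The difficulty is that neurons may cluster at many scales, with huge
coefficients which nearly cancel. For rational functions this difficulty was
overcome by A. A. Pekarskii \cite{Pe1}, \cite{Pe2}. His work and that of
P. Petrushev \cite{Pt} identify rational approximation in $L_{p}$,
$1<p<\infty$, with free knot spline approximation and with Besov smoothness.

In this article we establish the corresponding theory for the case $m=1$,
\begin{equation}
\varphi(x)=\frac{x}{\sqrt{1+x^{2}}}.  \label{phi}
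\end{equation}
Theorem \ref{tB} is the Bernstein inequality, and Theorem \ref{tE} is the
equivalence with splines. The latter includes the uniform norm, which is the
norm used in \cite{An}. Corollaries \ref{cU} and \ref{cB} describe the
approximation classes intrinsically. We know of no earlier exact description of
this kind for a smooth sigmoid with free weights, even for real valued
functions.

The closest results are recent zero counts. Binyamini, Kiro, Logunov, Novikov
and Zakharov \cite{BK} proved linear bounds for the number of real zeros of
sums of powers of positive quadratics, see also \cite{Ol}. Their bound gives at
once the real valued case $r=1$, $p=\infty$ of our Bernstein inequality. A zero
count alone cannot give the other cases, as $x^{-1/p}$ and $\log x$ on
$[\varepsilon,1]$ show. As in \cite{BK}, we pass to axially symmetric harmonic
functions in $\mathbb{R}^{3}$. The derivative of a network is the axial
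magnetic field of $n$ coaxial circular currents. Our main step, Theorem
\ref{tK}, says that this field is controlled by local means of the network
outside $O(n)$ hyperbolic unit discs, wherever the currents lie. We then
recover the field from the boundary of the exceptional set, in the spirit of
Dyn'kin's treatment of rational functions \cite{Dy}.

Let $(X,\|\cdot\|)$ be a real Banach space and $I=[a,b]$. We write
$\mathcal{N}_{n}$ for the set of networks
\begin{equation}
N(x)=c_{0}+\sum_{j=1}^{n}c_{j}\varphi(a_{j}x+b_{j}),\qquad c_{j}\in X,\quad
a_{j},b_{j}\in\mathbb{R}.  \label{net}
\end{equation}
We write $\Sigma_{n}^{r}$ for the $X$-valued piecewise polynomials on $I$ of
degree less than $r$ with at most $n$ pieces, with free knots and no continuity
requirement. The Bochner (quasi-)norm of $L_{p}(I,X)$ is $\|\cdot\|_{p}$. The
distances in this norm from $f$ to $\mathcal{N}_{n}$ and to $\Sigma_{n}^{r}$
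are $E_{n}(f)_{p}$ and $S_{n}^{r}(f)_{p}$, and both mean $\|f\|_{p}$ when
$n=0$. Throughout, $1<p\leq\infty$. The positive constants $C,c$ may depend on
$p$ and on the orders and exponents in the statement at hand. They never depend
on $n$, $X$, $I$ or the parameters in (\ref{net}).

\section{Basics}

In this section $I=[-1,1]$ and $N\in\mathcal{N}_{n}$ is nonconstant. As
$\varphi$ is odd, after merging terms we may assume that $a_{j}>0$ and that the
points $z_{j}=(i-b_{j})/a_{j}$ are distinct. Then
\begin{equation}
N'(x)=\sum_{j}c_{j}\frac{(\operatorname{Im}z_{j})^{2}}{|x-z_{j}|^{3}}.
\label{der}
\end{equation}
We call $z_{j},\overline{z}_{j}$ the poles, and denote their counting measure
by $\mu$. We identify $z=x+iy$ with $(x,y,0)\in\mathbb{R}^{3}$.

\begin{definition}
Let $L_{j}$ be the circle obtained by rotating $z_{j}$ about the $x$-axis. The
field of $N$ is the Biot--Savart integral
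\begin{equation}
B(P)=\sum_{j}\frac{c_{j}}{2\pi}\oint_{L_{j}}\frac{dQ\times(P-Q)}{|P-Q|^{3}}
\in X^{3}.  \label{BS}
\end{equation}
The circles are oriented so that $B=(N',0,0)$ on the axis, see (\ref{der}). We
put $\|B\|=\sup|\ell B|$ over the unit ball of functionals $\ell\in X^{\ast}$,
and likewise for the derivatives of $B$.
\end{definition}

Off the circles $\dv B=0$ and $\curl B=0$, so $B$ is harmonic there. It is
axially symmetric, has no azimuthal component, and is $O(|P|^{-3})$ at
infinity. Near a point $x$ of the axis it is the gradient of an axially
symmetric harmonic function, whose homogeneous term of degree $k$ is
$N^{(k)}(x)/k!$ times the zonal solid harmonic. Hence
\begin{equation}
\|N^{(k)}(x)\|\leq\|\nabla^{k-1}B(x)\|\leq C_{k}\|N^{(k)}(x)\|,\qquad k\geq1.
\label{axis}
\end{equation}

For $\ell\in X^{\ast}$ with $\ell B\not\equiv0$, consider on $\mathbb{C}$ the
function $w=u+iv=\ell B_{1}-i\ell B_{2}$. It is real analytic off the poles,
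$v$ is odd in $y$, and
\begin{equation}
u_{x}-v_{y}=\frac{v}{y},\qquad u_{y}+v_{x}=0.  \label{CR}
\end{equation}
Close to a circle, its field is asymptotic to that of a straight wire. So at a
pole $z_{0}$ either $w$ is smooth, or $(z-z_{0})w(z)$ has a nonzero limit and
$\nabla w=O(|z-z_{0}|^{-2})$.

Let $\Psi$ be the convex function with $\Psi(-\infty)=\Psi'(-\infty)=0$ and
\begin{equation*}
\Psi''(g)=e^{2g}\quad(g\leq0),\qquad\Psi''(g)=(1+g/4)^{-2}\quad(g\geq0).
\end{equation*}
Then $\Psi'(+\infty)=9/2$, $-1/2\leq\Psi'''/\Psi''\leq2$, and
\begin{equation}
g\leq2\Psi,\qquad\Psi''\leq2\Psi'\leq9\min(1,e^{2g}),\qquad
\Psi'/\Psi''\leq C(1+\Psi)^{2}.  \label{Psi}
\end{equation}

The first lemma replaces the subharmonicity of $\log|w|$ for holomorphic $w$.

\begin{lemma}
\label{lV}Let $\alpha$ be a smooth real function on an open subset of
$\mathbb{C}$. Put $g=\log|w|-\alpha$ and $\beta=|v|/|yw|$. On that set there is
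a vector field $V$, locally Lipschitz off the poles, with
\begin{equation}
|\nabla\Psi(g)-V|\leq C\Psi'(g)(\beta+|\nabla\alpha|)  \label{V1}
\end{equation}
and, in the sense of distributions,
\begin{equation}
\dv V\geq\Psi''(g)\left(c\beta^{2}-C|\nabla\alpha|^{2}\right)-9\pi\mu.
\label{V2}
\end{equation}
Where $g<0$ it is given by
\begin{equation}
V=\tfrac{1}{2}e^{-2\alpha}\left(uv_{y}-vu_{y},\ vu_{x}-uv_{x}-v^{2}/y\right).
\label{V3}
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be a local argument of $w$ and $\psi=\sin^{2}\theta/y$, so that
$|\psi|\leq\beta=|\sin\theta/y|$. The system (\ref{CR}) becomes
\begin{equation*}
g_{x}=\theta_{y}+\frac{\sin\theta\cos\theta}{y}-\alpha_{x},\qquad
g_{y}=-\theta_{x}-\psi-\alpha_{y}.
\end{equation*}
Define
\begin{equation*}
V=\Psi'(g)(\theta_{y},-\theta_{x})-\tfrac{1}{2}\Psi''(g)(0,\psi).
\end{equation*}
This gives (\ref{V1}) and (\ref{V3}). Since $v/y$ is smooth, $V$ is locally
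Lipschitz across the axis and, by (\ref{V3}), across the zeros of $w$.

Put $k=\Psi'''(g)/\Psi''(g)$. Using
$\psi_{y}=2\theta_{y}\sin\theta\cos\theta/y-\beta^{2}$, we find almost
everywhere
\begin{align*}
\frac{\dv V}{\Psi''(g)}={}&\theta_{y}^{2}+\left[\theta_{x}^{2}
+\left(1+\frac{k}{2}\right)\theta_{x}\psi+\frac{1+k}{2}\psi^{2}\right]
+\frac{\beta^{2}-\psi^{2}}{2}\\
&-\alpha_{x}\theta_{y}+\alpha_{y}\theta_{x}+\frac{k}{2}\alpha_{y}\psi.
\end{align*}
The form in square brackets is uniformly positive definite, because
$2(1+k)-(1+k/2)^{2}\geq7/16$ for $-1/2\leq k\leq2$. So the first line is at
least $c(|\nabla\theta|^{2}+\beta^{2})$. Young's inequality on the second line
yields (\ref{V2}) off the poles.

Around a small circle centered at a singularity of $w$, the argument $\theta$
changes by $-2\pi$ and has bounded variation. As the circle shrinks,
$\Psi'(g)\rightarrow9/2$ uniformly on it. Thus the outward flux of $V$ tends to
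$-9\pi$, which completes (\ref{V2}).
\end{proof}

The next two lemmas are of a standard kind. We include their proofs.

\begin{lemma}
\label{lH}Let $U$ be an $\mathbb{R}^{3}$-valued harmonic function in a ball of
$\mathbb{R}^{3}$ with center $P$, and let $H$ be the mean of $\log^{+}|U|$ over
the ball. Then $\log^{+}|U(P)|\leq C(1+H)$.
\end{lemma}

\begin{proof}
Let the radius be $1$, and put $M(t)=\max_{|Q-P|\leq t}\log^{+}|U(Q)|$. Take
$|Q-P|\leq t$ and $t+4\delta\leq1/2$. We have
$\log^{+}|U|\leq2H\delta^{-3}$ on at least half of the ball of radius $\delta$
about $Q$. Hence this holds on a subset of length at least $\delta/6$ of one of
its radii. By the expansion in spherical harmonics, the restriction of $U$ to
that line extends holomorphically to the disc of radius $2\delta$ about $Q$,
with bound $Ce^{M(t+4\delta)}$. The two constants theorem gives
\begin{equation*}
M(t)\leq\vartheta M(t+4\delta)+2H\delta^{-3}+C,
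\end{equation*}
with an absolute $\vartheta<1$. Iterate from $t=0$ with
$\delta_{j}=c\vartheta^{j/6}$, where $4\sum\delta_{j}=1/2$, and use
$M(1/2)<\infty$.
\end{proof}

\begin{lemma}
\label{lC}Let $f\geq0$ be integrable on an interval or a circle, and $L>0$. At
most $2L^{-1}\int f$ dyadic subintervals $J$ satisfy $|J|\inf_{J}f\geq L$.
\end{lemma}

\begin{proof}
For those $J$ which contain a given $x$, summing a geometric series gives
$\sum|J|^{-1}\leq2f(x)/L$. Integrate in $x$.
\end{proof}

We now fix the geometry. The map $z=(\zeta+\zeta^{-1})/2$ identifies the unit
disc with $\Omega=(\mathbb{C}\cup\{\infty\})\setminus I$. Let
$\lambda|dz|=2|d\zeta|/(1-|\zeta|^{2})$ be the hyperbolic metric, and $d$ its
distance. The set $\Gamma=(\mathbb{R}\cup\{\infty\})\setminus I$ is a geodesic.
Put $\rho(z)=\min(1,\dist(z,I))$. A direct computation shows that
$\lambda\asymp1/\rho$ on bounded subsets of $\mathbb{C}\setminus I$, and that
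\begin{equation}
\gamma(z):=\frac{1}{\lambda|y|}=\frac{|1-\zeta^{2}|}{2|\operatorname{Im}\zeta|}
=\coth d(z,\Gamma).  \label{coth}
\end{equation}

Let $Z$ be a maximal $1$-separated subset of $\Omega$. The hyperbolic unit
discs $O_{\xi}$ with centers $\xi\in Z$ cover $\Omega$ with bounded overlap.
For $U\subset\Omega$ we write $\#U$ for the number of these discs which meet
$U$. Passing to a hyperbolic neighborhood of fixed radius multiplies $\#U$ by
at most a constant.

Let $z^{\ast}$ be the point of $I$ nearest to $z$, with $\infty^{\ast}=0$, and
set
\begin{equation*}
D(z,\xi)=\rho(z)+\rho(\xi)+|z^{\ast}-\xi^{\ast}|.
\end{equation*}
When $d(z,\xi)$ is bounded, $D(z,\xi)\asymp\rho(z)\asymp\rho(\xi)$. For
$z\in\Omega$ choose a dyadic subinterval $J(z)\ni z^{\ast}$ of $I$ with
$\rho(z)/2<|J(z)|\leq\rho(z)$. Then $\#\{z:J(z)=J\}\leq C$ for every $J$.

\begin{definition}
Let $q=\min(2,(1+p)/2)$, so that $1<q<p$. For $z\in\Omega$ put
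\begin{equation*}
A(z)=\sup_{h\geq\rho(z)}\left(\frac{1}{h}\int_{I\cap[z^{\ast}-h,z^{\ast}+h]}
\|N\|^{q}\right)^{1/q},\qquad F(z)=\frac{\rho(z)\|B(z)\|}{A(z)},
\end{equation*}
with $F=\infty$ at the poles. For $t>0$ put
\begin{equation*}
U_{t}=\{F>t\}\cup\{\rho=1\},\quad\nu(t)=\#U_{t},\quad
Z_{t}=\{\xi\in Z:d(\xi,U_{t})\leq3\}.
\end{equation*}
\end{definition}

The function $A$ has a positive lower bound, and $B$ is bounded near $I$. So
$F\rightarrow0$ as $\rho\rightarrow0$, and $\nu(t)<\infty$. Also
$\card Z_{t}\leq C\nu(t)$. Enlarging the interval of integration shows that
\begin{equation}
A(\xi)\leq\left(D(z,\xi)/\rho(\xi)\right)^{1/q}A(z),\qquad z,\xi\in\Omega.
\label{A}
\end{equation}
In particular $A$ varies by a bounded factor on hyperbolic discs of fixed
radius.

The field can be recovered from its values around $U_{t}$.

\begin{lemma}
\label{lR}Let $r\in\mathbb{N}$ and $t>0$. If $z\in I$ or $d(z,U_{t})\geq3$,
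then
\begin{equation}
\|\nabla^{r-1}B(z)\|\leq C_{r}t\sum_{\xi\in Z_{t}}
\frac{A(\xi)\rho(\xi)}{D(z,\xi)^{r+1}}.  \label{rep}
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi=\min(1,(d(\cdot,U_{t})-1)_{+})$, extended by $1$ to $I$. It is
Lipschitz, even in $y$, equal to $1$ near $I$, and zero near the poles and on
$\{\rho=1\}$. Moreover $|\nabla\chi|\leq C/\rho$. Extend it to $\mathbb{R}^{3}$
by rotation. Then $\chi B$ is Lipschitz with compact support, and
\begin{equation*}
\Delta(\chi B)=\nabla(\nabla\chi\cdot B)-\curl(\nabla\chi\times B).
\end{equation*}
Since $\chi=1$ near $z$, convolution with the Newtonian kernel gives
\begin{equation*}
\|\nabla^{r-1}B(z)\|\leq C_{r}\int_{\mathbb{R}^{3}}
\frac{|\nabla\chi(Q)|\,\|B(Q)\|}{|z-Q|^{r+1}}\,dQ.
\end{equation*}
Each $Q$ in the support of $\nabla\chi$ is a rotation of a point $z'$ in the
same closed half plane as $z$, with $1\leq d(z',U_{t})\leq2$. Thus
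$z'\in O_{\xi}$ for some $\xi\in Z_{t}$, and the numerator is at most
$CtA(\xi)\rho(\xi)^{-2}$. As $z\in I$ or $d(z,z')\geq1$, we have
$|z-Q|\geq|z-z'|\geq cD(z,\xi)$. The points $Q$ belonging to one $\xi$ fill a
volume of at most $C\rho(\xi)^{3}$. Summation proves (\ref{rep}).
\end{proof}

We compare the numbers $\nu(t)$ at different levels, first going down.

\begin{lemma}
\label{lD}i) For $t>0$ and $K\geq1$ we have $\nu(t/K)\leq CK\nu(t)$.

ii) For every $r\in\mathbb{N}$ there are constants $t_{r}\geq1$ and $C_{r}$,
depending only on $r$ and $p$, such that
\begin{equation}
\nu(t_{r})\leq C_{r}t^{1/r}\nu(t),\qquad t\geq1.  \label{down}
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=(1-1/q)/r>0$ and
\begin{equation*}
\Theta_{r}(z)=\sum_{\xi\in Z_{t}}
\frac{\rho(z)\rho(\xi)^{\kappa}}{D(z,\xi)^{1+\kappa}}.
\end{equation*}
By (\ref{A}),
\begin{equation}
\sum_{\xi\in Z_{t}}\frac{A(\xi)\rho(\xi)}{D(z,\xi)^{r+1}}\leq
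\frac{A(z)}{\rho(z)^{r}}\Theta_{r}(z)^{r}.  \label{Th1}
\end{equation}
The function $f(x)=\sum_{\xi\in Z_{t}}\rho(\xi)^{\kappa}
(\rho(\xi)+|x-\xi^{\ast}|)^{-1-\kappa}$ has integral at most $C_{r}\nu(t)$, and
$\Theta_{r}(z)\leq2|J(z)|\inf_{J(z)}f$. So Lemma \ref{lC} gives
\begin{equation}
\#\{\Theta_{r}>L\}\leq C_{r}\nu(t)/L,\qquad L>0.  \label{Th2}
\end{equation}
By (\ref{rep}) and (\ref{Th1}), $F\leq Ct\Theta_{1}$ wherever
$d(\cdot,U_{t})\geq3$. Together with (\ref{Th2}) this proves i).

For ii), let $\varepsilon>0$ be a small constant. Discard the points $z$ with
$\rho(z)=1$, those with $\Theta_{r}(z)>\varepsilon t^{-1/r}$, and those for
which both open halves of $J(z)$ contain points $\xi^{\ast}$, $\xi\in Z_{t}$.
Fewer than $\card Z_{t}$ dyadic intervals have the last property. Hence the
discarded set meets at most $C_{r}t^{1/r}\nu(t)$ discs. It remains to bound
$F(z)$ by a constant $t_{r}$ at all other points.

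Take such a $z$, say with $y\geq0$, and write $\rho=\rho(z)$. Let $J'$ be the
middle third of a half of $J(z)$ whose interior contains no $\xi^{\ast}$, and
let $x'$ be its midpoint. Let $W$ consist of $J'$, the segment from $x'$ to
$x'+i\rho$, and the arc of $\{\dist(\cdot,I)=\rho,\ y\geq0\}$ from there to
$z$. Its length is at most $C\rho$. For $z'\in W$ and $\xi\in Z_{t}$ we have
$D(z',\xi)\geq\rho/12$ and $|D(z',\xi)-D(z,\xi)|\leq2\rho$. Therefore
$D(z',\xi)\asymp D(z,\xi)$.

Suppose that $d(z',U_{t})<3$ for some $z'\in W\setminus I$. Then
$d(z',\xi)\leq4$ for some $\xi\in Z_{t}$. Since $\rho\geq\rho(z')$, both $\rho$
and $\rho(\xi)$ would be at least $cD(z,\xi)$, and so $\Theta_{r}(z)\geq c$.
This is impossible for small $\varepsilon$. Thus Lemma \ref{lR} applies on all
of $W$, and (\ref{Th1}) yields
\begin{equation}
\|\nabla^{r-1}B\|\leq C_{r}A(z)\rho^{-r}\quad\text{on }W.  \label{W}
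\end{equation}
In particular $\|N^{(r)}\|\leq C_{r}A(z)\rho^{-r}$ on $J'$, while the mean of
$\|N\|$ over $J'$ is at most $CA(z)$. Apply Taylor's formula and the
equivalence of norms on polynomials to each $\ell N$. We get
$\|N^{(k)}(x')\|\leq C_{r}A(z)\rho^{-k}$ for $1\leq k\leq r$. By (\ref{axis})
the same bounds hold for $\nabla^{k-1}B(x')$. Integrating (\ref{W}) $r-1$ times
along $W$ gives $\|B(z)\|\leq t_{r}A(z)/\rho$, as required.
\end{proof}

Going up, we use the number of neurons.

\begin{lemma}
\label{lU}There are $K>1$ and $C$, depending only on $p$, such that
\begin{equation}
\nu(Kt)\leq Cn+\tfrac{1}{2}\nu(t),\qquad t>0.  \label{up}
\end{equation}
\end{lemma}

\begin{proof}
A partition of unity provides a smooth function $\alpha$ on $\Omega$ with
$|\alpha-\log(tA/\rho)|\leq C$ and $|\nabla\alpha|\leq C\lambda$. For
$\|\ell\|\leq1$ take $g,\beta,V$ from Lemma \ref{lV}, and put $h=\Psi(g)$. Note
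that $e^{g}\leq CF/t$. Define
\begin{equation*}
d\mathfrak{m}=\gamma^{3/4}\lambda^{2}\,dx\,dy,\qquad
H(\xi)=\sup_{\|\ell\|\leq1}\int_{O_{\xi}}h\,d\mathfrak{m},\quad\xi\in Z.
\end{equation*}
These numbers are finite, since $h$ has only logarithmic singularities and they
lie off $\Gamma$.

\emph{Step 1: a Jensen type inequality.} Let $G_{\xi}$ be the Green potential
in $\Omega$ of the restriction of $\mathfrak{m}$ to $O_{\xi}$. In the disc
model centered at $\xi$, this measure is supported in a fixed compact disc and
has mass comparable to $1$. By (\ref{coth}) its density is at most
$C\dist(\cdot,\Gamma)^{-3/4}$, where $\Gamma$ is now a circular arc or a
diameter. The convolution of such a density with $1/|\zeta|$ is uniformly
bounded. So in this model $G_{\xi}$ is uniformly Lipschitz and comparable to
$1-|\zeta|$. In invariant terms,
\begin{equation}
G_{\xi}\asymp e^{-d(\cdot,\xi)},\qquad|\nabla G_{\xi}|\leq C\lambda G_{\xi}.
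\label{G}
\end{equation}
For fixed $N$ and $t$, both $h$ and $V$ are $O(\rho^{2})$ near $I$ and
$O(|z|^{-6})$ near infinity, see (\ref{V3}). Hence integration by parts
produces no boundary terms. From (\ref{V1}), (\ref{V2}), (\ref{Psi}) and
(\ref{G}) we obtain
\begin{align*}
\int_{O_{\xi}}h\,d\mathfrak{m}&=\int V\cdot\nabla G_{\xi}\,dx\,dy
+\int(\nabla h-V)\cdot\nabla G_{\xi}\,dx\,dy\\
&\leq9\pi\int G_{\xi}\,d\mu+\int G_{\xi}\left(C\Psi'\lambda^{2}
+C\Psi'\lambda\beta-c\Psi''\beta^{2}\right)dx\,dy,
\end{align*}
where $\Psi'$ and $\Psi''$ are evaluated at $g$. Since $\beta\leq\lambda\gamma$,
\begin{equation*}
C\Psi'\lambda\beta-c\Psi''\beta^{2}\leq
C\lambda^{2}\Psi'\min(\gamma,\Psi'/\Psi'').
\end{equation*}
Where $d(\cdot,\Gamma)\geq1$, this is at most $C\lambda^{2}\Psi'$. Elsewhere,
by (\ref{Psi}), it is at most
\begin{equation*}
C\lambda^{2}\gamma^{3/4}\Psi'(g)(1+h)^{1/2}\leq
\lambda^{2}\gamma^{3/4}\left(\varepsilon h+C_{\varepsilon}\Psi'(g)\right)
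\end{equation*}
for any $\varepsilon>0$. Put $Z'=\{\eta\in Z:d(\eta,\Gamma)\leq2\}$ and
\begin{equation*}
e(\eta)=\mu(O_{\eta})+\min\Big(1,\sup_{O_{\eta}}F^{2}/t^{2}\Big).
\end{equation*}
Taking the supremum over $\ell$, we arrive at
\begin{equation}
H(\xi)\leq\sum_{\eta\in Z}\exp(-d(\xi,\eta))\,e_{1}(\eta),\qquad
e_{1}:=C_{\varepsilon}e+C\varepsilon H\mathbf{1}_{Z'}.  \label{H}
\end{equation}

\emph{Step 2: absorption along $\Gamma$.} By Lemma \ref{lD} i),
\begin{equation*}
\sum_{\eta}e(\eta)\leq Cn+C\sum_{j\geq0}4^{-j}\nu(2^{-j}t)\leq C(n+\nu(t)).
\end{equation*}
Projection onto the geodesic $\Gamma$ does not increase distances. Therefore
$\sum_{\xi\in Z'}\exp(-d(\xi,\eta))\leq C$ for all $\eta$. Also
$\sum_{Z'}H<\infty$, because $H=O(\rho^{2})$ near $I$ and $\rho$ decays
exponentially along $\Gamma$. Sum (\ref{H}) over $\xi\in Z'$ and fix
$\varepsilon$ small. This gives $\sum_{Z'}H\leq C\sum e$, and so
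\begin{equation}
\sum_{\eta}e_{1}(\eta)\leq C(n+\nu(t)).  \label{e1}
\end{equation}

\emph{Step 3: counting.} In the disc model attach to each $\xi\in Z$ a dyadic
arc $J_{\xi}$ of the unit circle, of length comparable to $1-|\xi|$ and within
distance $C(1-|\xi|)$ of $\xi$. Each arc is used a bounded number of times. If
$P_{\eta}$ is the Poisson kernel of $\eta$, then
\begin{equation*}
\exp(-d(\xi,\eta))\leq
\frac{(1-|\xi|^{2})(1-|\eta|^{2})}{|1-\overline{\eta}\xi|^{2}}
\leq C|J_{\xi}|\inf_{J_{\xi}}P_{\eta}.
\end{equation*}
Apply Lemma \ref{lC} to $\sum e_{1}(\eta)P_{\eta}$. By (\ref{H}) and
(\ref{e1}),
\begin{equation}
\card\{\xi:H(\xi)>L\}\leq C(n+\nu(t))/L.  \label{weak}
\end{equation}

Finally, let $z\in U_{Kt}$ have $\rho(z)<1$ and hyperbolic distance at least
$1$ from the poles. Choose $\ell$ with $|\ell B(z)|\geq\|B(z)\|/2$. Apply Lemma
\ref{lH} to $e^{-\alpha(z)}\ell B$ in the ball of radius $c\rho(z)$ about $z$.
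This ball lies within distance $C\rho(z)$ of the axis. So by axial symmetry the
mean over it is at most $C$ times the planar mean over the disc of the same
center and radius. As $g\leq2h$ and $\gamma\geq1$, we get
\begin{equation*}
\log K\leq C+C\sum_{d(\xi,z)\leq2}H(\xi).
\end{equation*}
For large $K$, the point $z$ is therefore within distance $2$ of some $\xi$
with $H(\xi)>c\log K$. The remaining points of $U_{Kt}$ meet at most $Cn$
discs. By (\ref{weak}), $\nu(Kt)\leq Cn+C(n+\nu(t))/\log K$, and (\ref{up})
follows for $K$ large enough.
\end{proof}

The two comparisons combine into the central estimate.

\begin{theorem}
\label{tK}There are $T$ and $C$, depending only on $p$, such that
$\nu(T)\leq Cn$.
\end{theorem}

\begin{proof}
Take $K$ from Lemma \ref{lU}, and then $r$ with $K^{1/r}\leq3/2$. Iterating
(\ref{up}) and using (\ref{down}), we have for every $j\in\mathbb{N}$
\begin{equation*}
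\nu(K^{j}t_{r})\leq2Cn+2^{-j}\nu(t_{r})\leq
2Cn+C_{r}t_{r}^{1/r}(3/4)^{j}\nu(K^{j}t_{r}).
\end{equation*}
Fix $j$ so that the last coefficient is at most $1/2$, and put $T=K^{j}t_{r}$.
Since $\nu(T)$ is finite, $\nu(T)\leq4Cn$.
\end{proof}

One more lemma turns bounds of the form (\ref{rep}) into spline approximations.

\begin{lemma}
\label{lS}Let $r\in\mathbb{N}$, $1/\sigma=r+1/p$, and $x_{i}\in I$,
$\rho_{i}>0$, $A_{i}\geq0$ for $i=1,\dots,M$. Let $f:I\rightarrow X$ be of
class $C^{r}$ off the points $x_{i}$, with
\begin{equation*}
\|f^{(r)}(x)\|\leq\sum_{i}h_{i}(x),\qquad
h_{i}(x)=\frac{A_{i}\rho_{i}}{(\rho_{i}+|x-x_{i}|)^{r+1}}.
\end{equation*}
Put $\Lambda=\big(\sum_{i}(A_{i}\rho_{i}^{1/p})^{\sigma}\big)^{1/\sigma}$. Then
\begin{equation}
\|f^{(r)}\|_{\sigma}\leq C\Lambda,\qquad
S_{M+k}^{r}(f)_{p}\leq C\Lambda k^{-r},\quad k\in\mathbb{N}.  \label{mol}
\end{equation}
\end{lemma}

\begin{proof}
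Set $\omega(J)=\sum_{i}\int_{J}h_{i}^{\sigma}$. As $p>1$, we have
$(r+1)\sigma>1$, so $\omega(I)\leq C\Lambda^{\sigma}$. Since $\sigma\leq1$, the
first claim follows.

Divide $I$ into $k$ intervals of equal $\omega$-measure, and cut further at all
the $x_{i}$. On each resulting interval $J$, let $P_{J}$ be the Taylor
polynomial of $f$ of degree $r-1$ at the midpoint $x_{J}$. Then
$\|f-P_{J}\|\leq\sum_{i}R_{i}$, where
\begin{equation*}
R_{i}(x)=\left|\int_{x_{J}}^{x}|x-t|^{r-1}h_{i}(t)\,dt\right|.
\end{equation*}
We claim that $\|R_{i}\|_{L_{p}(J)}\leq C\|h_{i}\|_{L_{\sigma}(J)}$. Put
$\delta=\rho_{i}+\dist(x_{i},J)$. If $|J|\leq\delta$, then $h_{i}$ is
comparable to a constant on $J$, and the claim is clear. Let $|J|>\delta$.
Because $x_{i}$ is not interior to $J$, on both halves of $J$ we have
$R_{i}(x)\leq CA_{i}\rho_{i}/(\rho_{i}+|x-x_{i}|)$. Hence
$\|R_{i}\|_{L_{p}(J)}\leq CA_{i}\rho_{i}\delta^{1/p-1}\leq
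C\|h_{i}\|_{L_{\sigma}(J)}$.

Summing over $i$ and using $\sigma\leq1$, we get
\begin{equation*}
\|f-P_{J}\|_{L_{p}(J)}\leq C\omega(J)^{1/\sigma}\leq
C(\omega(I)/k)^{r}\omega(J)^{1/p}.
\end{equation*}
Taking the $\ell_{p}$ norm over $J$ finishes the proof.
\end{proof}

\section{Main Results}

We begin with the Bernstein type inequality.

\begin{theorem}
\label{tB}Let $1<p\leq\infty$, $r,n\in\mathbb{N}$, $1/\sigma=r+1/p$, and
$N\in\mathcal{N}_{n}$. On every compact interval, with $C=C(p,r)$, we have

i)
\begin{equation}
\|N^{(r)}\|_{\sigma}\leq Cn^{r}\|N\|_{p},  \label{Bern}
\end{equation}

ii)
\begin{equation}
S_{k}^{r}(N)_{p}\leq C\left(\frac{n}{k}\right)^{r}\|N\|_{p},\qquad
k\in\mathbb{N}.  \label{NS}
\end{equation}
\end{theorem}

\begin{proof}
Both inequalities are invariant under affine changes of the variable. So we may
take $I=[-1,1]$ and $N$ nonconstant. By Theorem \ref{tK},
$M:=\card Z_{T}\leq Cn$. By (\ref{axis}) and Lemma \ref{lR},
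\begin{equation*}
\|N^{(r)}(x)\|\leq C\sum_{\xi\in Z_{T}}
\frac{A(\xi)\rho(\xi)}{(\rho(\xi)+|x-\xi^{\ast}|)^{r+1}},\qquad x\in I.
\end{equation*}

We claim that the $j$th largest of the numbers $A(\xi)\rho(\xi)^{1/p}$ is at
most $Cj^{-1/p}\|N\|_{p}$. For $p=\infty$ this is obvious. For $p<\infty$, let
$\mathcal{M}$ be the $q$th root of the Hardy--Littlewood maximal function of
$\|N\|^{q}\mathbf{1}_{I}$. Then $A(\xi)\leq C\inf_{J(\xi)}\mathcal{M}$, and
$\|\mathcal{M}\|_{p}\leq C\|N\|_{p}$ because $q<p$. Lemma \ref{lC} for
$\mathcal{M}^{p}$ gives
\begin{equation*}
\card\{\xi\in Z:A(\xi)^{p}\rho(\xi)\geq L\}\leq C\|N\|_{p}^{p}/L,
\end{equation*}
which is the claim. Therefore Lemma \ref{lS} applies with
\begin{equation*}
\Lambda\leq C\|N\|_{p}\Big(\sum_{j\leq M}j^{-\sigma/p}\Big)^{1/\sigma}
\leq Cn^{r}\|N\|_{p}.
\end{equation*}
This proves (\ref{Bern}), and also (\ref{NS}) for $k\geq2M$. For $k<2M$ use the
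zero spline.
\end{proof}

\begin{remark}
The constant does not depend on the interval, so (\ref{Bern}) holds on
$\mathbb{R}$ as well. The factor $n^{r}$ is best possible. Indeed, choose
$b_{0}$ at which no derivative of $\varphi$ vanishes. Every polynomial of
degree $n$ is a limit in $C^{r}(I)$ of combinations of
$\varphi(j\varepsilon x+b_{0})$, $j=0,\dots,n$, as $\varepsilon\rightarrow0$.
The Chebyshev polynomials attain the order $n^{r}$.
\end{remark}

For the direct estimate we first approximate a single polynomial piece.

\begin{lemma}
\label{lJ}Let $P$ be a real polynomial, $s>0$, $k\in\mathbb{N}$ and
$\delta=k^{-s}$. There is a real valued $N\in\mathcal{N}_{k}$ such that, on
$\mathbb{R}$ and with $C=C(P,s)$,
\begin{equation}
\left|P\mathbf{1}_{[0,1]}-N'\right|\leq C\delta\left(\frac{1}{(1+|x|)^{2}}
+\frac{\delta}{(\delta+|x|)^{2}}+\frac{\delta}{(\delta+|x-1|)^{2}}\right).
\label{piece}
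\end{equation}
\end{lemma}

\begin{proof}
Put $x=\tan(\theta/2)$ and $\theta_{j}=2\pi j/(2l+1)$, $j=0,\dots,2l$. For
$0<\varepsilon<1$, the function
$(1+x^{2})(1+\varepsilon\cos(\theta-\theta_{j}))$ is a positive quadratic
polynomial in $x$. By (\ref{der}), its power $-3/2$ is a multiple of the
derivative of a neuron. The Fourier coefficients $\alpha_{\nu}$ of
$(1+\varepsilon\cos\theta)^{-3/2}$ are $O((C\varepsilon)^{|\nu|})$, and
$\alpha_{\nu}\sim\binom{-3/2}{|\nu|}(\varepsilon/2)^{|\nu|}$ as
$\varepsilon\rightarrow0$. Hence, for $|\nu|\leq l$ and uniformly in $\theta$,
\begin{equation*}
\frac{1}{(2l+1)\alpha_{\nu}}\sum_{j=0}^{2l}e^{i\nu\theta_{j}}
(1+\varepsilon\cos(\theta-\theta_{j}))^{-3/2}\longrightarrow e^{i\nu\theta}.
\end{equation*}
Fix an integer $R>s$. Let $\psi$ be supported in $[0,1]$, with
$\|\psi\|_{C^{R}(\mathbb{R})}\leq C$. Jackson's theorem for trigonometric
polynomials, applied to $(1+x^{2})^{3/2}\psi$, now gives
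$N_{\psi}\in\mathcal{N}_{2l+1}$ with
\begin{equation*}
|\psi-N_{\psi}'|\leq Cl^{-R}(1+|x|)^{-3}.
\end{equation*}

Take a dyadic partition of unity on $(0,1)$, refined towards both ends. It
writes $P\mathbf{1}_{[0,1]}$ as a sum of $O(\log k)$ such functions $\psi$,
each rescaled to a subinterval of $[0,1]$, plus a bounded remainder supported
in $[0,\delta]\cup[1-\delta,1]$. The last two terms of (\ref{piece}) dominate
the remainder. Approximate each $\psi$ with $l=\lfloor ck/\log k\rfloor$. This
uses at most $k$ neurons in all, and the total error is at most
$Cl^{-R}(\log k)(1+|x|)^{-3}\leq C\delta(1+|x|)^{-3}$. For bounded $k$ take
$N=0$.
\end{proof}

The Jackson type inequality follows.

\begin{theorem}
\label{tJ}Let $1<p\leq\infty$, $s>0$ and $r,n,k\in\mathbb{N}$. Let
$\widetilde{E}_{k}(\cdot)_{p}$ denote the distance to
$\mathcal{N}_{k}+\Sigma_{k}^{1}$. Then

i) for $P\in\Sigma_{n}^{r}$,
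\begin{equation}
\widetilde{E}_{k}(P)_{p}\leq C\left(\frac{n}{k}\right)^{s}\|P\|_{p};
\label{SN}
\end{equation}

ii) $E_{2k}(f)_{p}\leq\widetilde{E}_{k}(f)_{p}$ for $f\in L_{p}(I,X)$, where
$f$ is assumed continuous if $p=\infty$.
\end{theorem}

\begin{proof}
i) We may assume $l:=\lfloor k/(4rn)\rfloor\geq1$. On a piece $J$ of $P$, with
affine coordinate $t\in[0,1]$, write $P'=|J|^{-1}\sum_{\nu<r-1}c_{J,\nu}t^{\nu}$.
Applying functionals, we see that
$\|c_{J,\nu}\|\leq C|J|^{-1/p}\|P\|_{L_{p}(J)}$. Use Lemma \ref{lJ} with $l$
neurons for each monomial on each piece, and add the results. We obtain
$N\in\mathcal{N}_{k}$ such that $P-N$ satisfies the hypothesis of Lemma
\ref{lS} for the first derivative. There are three terms for each $J$, centered
at its endpoints, and they satisfy
$A_{i}\rho_{i}^{1/p}\leq Cl^{-s}\|P\|_{L_{p}(J)}$. H\"{o}lder's inequality
gives $\Lambda\leq Cnl^{-s}\|P\|_{p}$. Thus
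$S_{4n}^{1}(P-N)_{p}\leq Cl^{-s}\|P\|_{p}$, which implies (\ref{SN}).

ii) Let $N\in\mathcal{N}_{k}$ and $P\in\Sigma_{k}^{1}$. In $P$ replace the unit
step at each knot $x_{i}$ by $(1+\varphi(L(x-x_{i})))/2$, and let
$L\rightarrow\infty$. For $p<\infty$ these networks converge to $P$ in $L_{p}$.
For $p=\infty$ they converge uniformly away from the knots. Near $x_{i}$ their
values are, up to $o(1)$, convex combinations of the two one-sided values of
$P$. By continuity, both of those values are within $\|f-N-P\|_{\infty}$ of
$(f-N)(x_{i})$. The claim follows.
\end{proof}

We come to the direct and inverse theorem.

\begin{theorem}
\label{tE}Let $1<p\leq\infty$, $r\in\mathbb{N}$ and $0<s<r$. Let
$f\in L_{p}(I,X)$, continuous if $p=\infty$. Then

i) for $n\in\mathbb{N}$,
\begin{equation}
S_{n}^{r}(f)_{p}\leq\frac{C}{n^{s}}\sum_{k=1}^{n}k^{s-1}E_{k-1}(f)_{p};
\label{inv}
\end{equation}

ii) for $n\in\mathbb{N}$,
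\begin{equation}
E_{n}(f)_{p}\leq\frac{C}{n^{s}}\sum_{k=1}^{n}k^{s-1}S_{k-1}^{r}(f)_{p};
\label{dir}
\end{equation}

iii) for $0<\tau\leq\infty$,
\begin{equation}
\left\|\left(n^{s-1/\tau}E_{n-1}(f)_{p}\right)_{n\geq1}\right\|_{\ell_{\tau}}
\asymp
\left\|\left(n^{s-1/\tau}S_{n-1}^{r}(f)_{p}\right)_{n\geq1}\right\|_{\ell_{\tau}}.
\label{eq}
\end{equation}
In particular, $E_{n}(f)_{p}=O(n^{-s})$ if and only if
$S_{n}^{r}(f)_{p}=O(n^{-s})$.
\end{theorem}

\begin{proof}
Put $e_{j}=E_{2^{j}}(f)_{p}$ for $j\geq0$, and $e_{-1}=\|f\|_{p}$. Fix
$l\geq0$ and $\varepsilon>0$. For $0\leq j\leq l$ choose
$N_{j}\in\mathcal{N}_{2^{j}}$ with $\|f-N_{j}\|_{p}\leq e_{j}+\varepsilon$, and
put $N_{-1}=0$. The difference $N_{j}-N_{j-1}$ lies in $\mathcal{N}_{2^{j+1}}$
and has norm at most $2(e_{j-1}+\varepsilon)$. Approximate it according to
(\ref{NS}), with $k_{j}=\lceil2^{j+(l-j)s/r}\rceil$ pieces. Since $s<r$, we
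have $\sum_{j}k_{j}\leq C_{1}2^{l}$ with an integer constant $C_{1}$. Adding
the splines and letting $\varepsilon\rightarrow0$ gives
\begin{equation*}
S_{C_{1}2^{l}}^{r}(f)_{p}\leq C\sum_{j=0}^{l}2^{-(l-j)s}e_{j-1}.
\end{equation*}
By monotonicity of the errors, this implies (\ref{inv}).

For (\ref{dir}) exchange the roles of networks and splines. Use (\ref{SN}) with
exponent $2s$ and $k_{j}=\lceil2^{(j+l)/2}\rceil$. This bounds
$\widetilde{E}_{C_{1}2^{l}}(f)_{p}$ by the corresponding sum, and Theorem
\ref{tJ} ii) removes the step function.

Finally, apply i) and ii) with an exponent strictly between $s$ and $r$. The
discrete Hardy inequality gives (\ref{eq}).
\end{proof}

In the uniform norm the classes are described by moduli of smoothness. For an
interval $J\subset I$, let $\omega_{r}(f,J)$ be the supremum of
$\|\Delta_{h}^{r}f(x)\|$ over $x,x+rh\in J$.

\begin{corollary}
\label{cU}Let $f\in C(I,X)$ and $0<s<r$.

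i) We have $E_{n}(f)_{\infty}=O(n^{-s})$ if and only if there is $L>0$ such
that, for every $n$ and all non-overlapping intervals
$J_{1},\dots,J_{n}\subset I$,
\begin{equation}
\min_{1\leq i\leq n}\omega_{r}(f,J_{i})\leq Ln^{-s}.  \label{mod}
\end{equation}

ii) If $\sum_{n}E_{n}(f)_{\infty}<\infty$, then $f$ is an indefinite Bochner
integral of a function in $L_{1}(I,X)$.
\end{corollary}

\begin{proof}
i) A spline with $n$ pieces is a polynomial in the interior of some $J_{i}$. So
the minimum in (\ref{mod}) is at most $2^{r}S_{n}^{r}(f)_{\infty}$. Conversely,
assume (\ref{mod}). Starting from the left, cut off maximal intervals $J$ with
$\omega_{r}(f,J)\leq2Ln^{-s}$. Equality holds on all but the last, so there are
at most $n$ of them. On each $J$ interpolate $f$ at $r$ equally spaced points.
Whitney's theorem \cite[Chapter 6]{DL}, applied to every $\ell f$, bounds the
error by $C\omega_{r}(f,J)$. Thus (\ref{mod}) is equivalent to
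$S_{n}^{r}(f)_{\infty}=O(n^{-s})$, and Theorem \ref{tE} applies.

ii) Choose $N_{j}\in\mathcal{N}_{2^{j}}$ with
$\sum_{j}2^{j}\|f-N_{j}\|_{\infty}<\infty$. By (\ref{Bern}) with $r=1$, the
sequence $N_{j}'$ converges in $L_{1}(I,X)$.
\end{proof}

Part ii) is the analogue of Dolzhenko's theorem for rational functions. It
requires no Radon--Nikodym property of $X$.

For a bounded convex domain $G\subset\mathbb{R}^{d}$ and an integer $r>s$, the
Besov space $B_{\tau,\tau}^{s}(G)$ consists of the $f\in L_{\tau}(G)$ with
\begin{equation}
|f|_{B_{\tau,\tau}^{s}(G)}^{\tau}=\int_{\mathbb{R}^{d}}
\int_{\{x\in G:\,x+rh\in G\}}|\Delta_{h}^{r}f(x)|^{\tau}\,dx\,
\frac{dh}{|h|^{s\tau+d}}<\infty.  \label{Bes}
\end{equation}

The last result concerns real valued functions.

\begin{corollary}
\label{cB}Let $X=\mathbb{R}$, $1<p<\infty$, $s>0$ and $1/\tau=s+1/p$.

i) For $f\in L_{p}(I)$,
\begin{equation}
\sum_{n=1}^{\infty}n^{s\tau-1}E_{n-1}(f)_{p}^{\tau}\asymp
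\|f\|_{p}^{\tau}+|f|_{B_{\tau,\tau}^{s}(I)}^{\tau}.  \label{B1}
\end{equation}

ii) For $f\in L_{p}(G)$, let $E_{n}(f)_{p}$ refer to the networks
$c_{0}+\sum_{j\leq n}c_{j}\varphi(\langle a_{j},x\rangle+b_{j})$ with
$a_{j}\in\mathbb{R}^{d}$. Then, with $C$ depending also on $G$,
\begin{equation}
|f|_{B_{\tau,\tau}^{s}(G)}^{\tau}\leq
C\sum_{n=1}^{\infty}n^{s\tau-1}E_{n-1}(f)_{p}^{\tau}.  \label{Bd}
\end{equation}
\end{corollary}

\begin{proof}
i) Petrushev's theorem \cite{Pt}, see also \cite[Chapter 12, Section 8]{DL},
states (\ref{B1}) with $S_{n-1}^{r}$ in place of $E_{n-1}$, for $r>s$. Combine
it with (\ref{eq}).

ii) Write $h$ in polar coordinates in (\ref{Bes}) and use Fubini's theorem. The
left side of (\ref{Bd}) becomes a constant times the integral of
$|f|_{B_{\tau,\tau}^{s}(L\cap G)}^{\tau}$ over all lines $L$ meeting $G$. Let
$N_{j}$ be any network with $2^{j}$ neurons, and $N_{-1}=0$. Its restriction to
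$L$ has the form (\ref{net}). Both sides of (\ref{B1}) scale in the same way,
so with $C$ independent of $L$,
\begin{equation*}
|f|_{B_{\tau,\tau}^{s}(L\cap G)}^{\tau}\leq
C\sum_{j\geq-1}2^{js\tau}\|f-N_{j}\|_{L_{p}(L\cap G)}^{\tau}.
\end{equation*}
Integrate over $L$ and apply H\"{o}lder's inequality, which is possible since
$\tau<p$. Then minimize over the $N_{j}$.
\end{proof}

\begin{remark}
Functions of one coordinate on a cube show, by (\ref{B1}), that the smoothness
$s$ on the left of (\ref{Bd}) cannot be raised. Our method rests on the fact
that (\ref{der}) is the trace of the field (\ref{BS}). It does not cover the
sigmoids of \cite{An} with $m\geq2$, and we do not know whether Theorem
\ref{tB} holds for them.
\end{remark}

\end{document}
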